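# The Price of Escaping Simplicity Bias: A Tight Width–Margin Law for Fixed-Depth ReLU Networks on Slab Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah et al. [1] introduced datasets in which many slab features each determine the label. Trained networks used only the simplest feature and so lost most of the available margin, a phenomenon called extreme Simplicity Bias (SB). We determine how much of that margin any training method can recover. Consider ReLU networks with $L$ hidden layers of width $m$ and arbitrary weights, and $d$ features, each made of $k$ evenly spaced slabs with margin $\gamma$. We prove four results.

(i) For $\gamma\le r\le\gamma\sqrt d$, the least width that attains $\ell_2$ margin $r$ is $\Theta(k^{1/L}r^2/\gamma^2)$ at every fixed depth. The two bounds differ by a factor $O(L^{3/2})$ and do not depend on $d$.

(ii) If the slab masses are balanced and the slabs have width $O(\gamma)$, robust accuracy falls to near chance at a large multiple of the corresponding radius.

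(iii) If the features differ only in their number of slabs, a network that uses the simplest ones and ignores the rest has optimal margin for its size, up to a factor depending only on $L$.

(iv) Voting among $E$ networks obeys an analogous bound on the margin, which grows as $\sqrt E$.

Earlier arguments give the larger of $k^{1/L}$ and $r^2/\gamma^2$. We obtain their product from a dimension-free bound on the entropy of a network's activation pattern.

## 1 Introduction

When several features each predict the label, a classifier that consults all of them is harder to fool than one that consults a single feature. Shah et al. [1] showed experimentally that neural networks often give up this advantage. They proved one instance, for a linear feature competing with a 3-slab feature. They also found that ensembles and adversarial training did not cure the problem, and offered their datasets as a testbed for better methods.

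We ask how well a better method could possibly do on this testbed. A network can always use $s$ features by giving each its own subnetwork. But its neurons may also mix thousands of features, with weights of any size and precision. Could such sharing buy more margin? We show that, at fixed depth, it gains at most a constant factor.

**Datasets.** A $k$-slab feature places the two classes in $k$ alternating intervals separated by gaps of length $2\gamma$. Its decision boundary has $k-1$ pieces, which is the measure of simplicity used in [1]. With $d$ conditionally independent features of this kind, the best classifier has margin $\gamma\sqrt d$.

**Main observation.** Suppose the slabs are evenly spaced, the depth $L$ is fixed, and the width is $m\ge 2k^{1/L}$. Then the best margin of a ReLU network is
$$\Theta\Big(\gamma\sqrt{\min\{d,\ m/k^{1/L}\}}\Big).$$
One feature costs about $k^{1/L}$ neurons per layer, and each further $\gamma^2$ of squared margin costs that much again.

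**Implications for mitigating SB.** The bound holds for all weights, and hence for all training procedures.

(i) *Limited robustness.* Any number of $k$-slab features of a common shape adds at most $O(L^{3/2}\gamma^2m/k^{1/L})$ to the squared margin available from the other features. With balanced slab masses, a similar limit applies to typical test points.

(ii) *Unreliable confidence.* Suppose the slabs are at least as wide as the gaps. Then some input scores at least as high as the lowest-scoring positive example, although all but $O(L^{3/2}m/k^{1/L})$ of its slab features indicate the negative class.

(iii) *SB can be the right use of capacity.* Among features that differ only in their number of slabs, taking those with the fewest pieces first is optimal up to a depth-dependent constant.

**Summary.** We prove a direct-sum theorem for robust classification of slab data, together with a matching construction. The results are asymptotic. They do not bind at the sizes used in the experiments of [1], where $k\le7$.

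**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the lower bound and the construction. Section 5 draws consequences for SB, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

**Simplicity bias.** Morwani et al. [2] extend the theory of [1] to max-margin, infinitely wide networks on data with a sufficiently well-separated linear coordinate. LaBonte and Muthukumar [3] show that SGD favors a shortcut over an XOR signal. Frei et al. [4] show that gradient flow can find non-robust networks when robust ones exist. These works describe what particular algorithms select. We bound what any algorithm could select at a given size.

**Depth and oscillation.** Telgarsky [5] bounds the number of linear pieces of a network along a line. On slab data this gives $m=\Omega(k^{1/L})$, whatever the margin. Our construction uses known ideas: the folding maps of Montúfar et al. [6] and Telgarsky [5], and the averaging of one-feature classifiers in [1, Section 4.3]. Our contribution is the lower bound.

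**Capacity needed for robustness.** Madry et al. [7] observed that robustness benefits from larger models. Exponential lower bounds are known for worst-case separated sets [8] and for the number of linear regions needed to separate concentric spheres robustly [9].

The closest results are the width lower bounds for robust memorization in [10, 11]. They exploit the kernel of the first layer, so they cannot exceed the input dimension. Adapted to slab data, that argument gives $m=\Omega(r^2/\gamma^2)$, whatever $k$. For example, take $L=1$, $k=d$ and $r=\gamma\sqrt d/2$. The kernel argument and the piece count both give $\Omega(d)$, while we show that the answer is $\Theta(d^2)$.

**Laws of robustness.** Bubeck, Li and Nagaraj [12] conjectured a square-root tradeoff between width and Lipschitz constant for fitting random labels. Bubeck and Sellke [13] proved a general law for polynomially bounded weights. Shmalo [14] removed the weight restriction for one hidden layer, up to a logarithm. Those laws concern fitting label noise and do not apply to our noiseless distributions. Ours concerns the margin itself and allows arbitrary weights at every depth.

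## 3 Preliminaries: Setup and Metrics

**Networks.** An $(m,L)$-network $f:\mathbb R^d\to\mathbb R$ has $L\ge1$ hidden layers, each with at most $m$ ReLUs, and an affine output. Weights and biases are arbitrary. Its classifier is $h(x)=+1$ if $f(x)>0$, and $h(x)=-1$ otherwise. Our lower bounds also allow arbitrary skip connections. Our constructions use none.

**Margin.** Labels $y\in\{\pm1\}$ are equally likely, and $A_y$ denotes the support of class $y$. All norms are Euclidean. The margin of a classifier is
$$\operatorname{mar}(h)=\inf\{\|x'-x\|:\ y\in\{\pm1\},\ x\in A_y,\ h(x')\ne y\}.$$

**Robust accuracy.** We write $\operatorname{acc}_r(h)$ for the probability that $h(x')=y$ for all $x'$ within distance $r$ of a random example $(x,y)$.

### 3.1 Datasets

**One-dimensional blocks.** A *linear block* with margin $\gamma$ satisfies $yx\ge\gamma$.

A *$k$-slab block* has $k=2q+1\ge3$ slabs, margin $\gamma>0$ and slab width $w\ge0$. Put $\Delta=w+2\gamma$. The slabs are
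$$[\,j\Delta-w/2,\ j\Delta+w/2\,],\qquad j=0,\dots,2q.$$
The even slabs form the positive support and the odd slabs form the negative support.

The block is *balanced* if it is sampled as follows. A negative point is a uniform point of a uniformly chosen odd slab. A positive point is a negative point shifted by $\pm\Delta$, with a fair independent sign. So the two end slabs have half the mass of the other positive slabs.

**Multi-dimensional data.** We write $x=(x_S,x_{S^c})$.

- The part $x_S$ is arbitrary and may be absent. Let $2\gamma_S$ be the distance between its two class supports, which we assume is attained. Let $D_S$ be the 2-Wasserstein distance between its two class distributions. Both are zero if $S$ is empty.
- The part $x_{S^c}$ consists of any number $n\ge1$ of slab blocks. They share $\gamma$ and $w$, and each has at least $k$ slabs.
- Given $y$, the part $x_S$ and the $n$ blocks are independent.

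Up to translation and the naming of classes, this covers the supports of the datasets `LMS-k`, `MS-5`, `MS-(5,7)` and `AdvMS-(5,7)` of [1]. We write `MS-k` for $d$ identical $k$-slab blocks. The random rotation used in [1] can be absorbed into the weights, so we omit it.

## 4 Width Limits the Margin that Complex Features Can Supply

### 4.1 A lower bound for every ReLU network

**Theorem 1.** *Consider data as in Section 3.1 and any $(m,L)$-network $f$ with classifier $h$. Put*
$$\Lambda=100\,L^{3/2}\,\frac{m}{k^{1/L}}.$$

**(a) Margin.** *For any slab masses,*
$$\operatorname{mar}(h)^2\le\gamma_S^2+8\gamma^2\Lambda .$$

**(b) Typical points.** *If the blocks in $S^c$ are balanced, then for every $r>0$,*
$$\operatorname{acc}_r(h)\le\frac12+\frac{D_S^2+2\Delta^2(\Lambda+1)}{2r^2}.$$

**(c) Confidence.** *Suppose $w>0$ and $f\ge t$ on $A_+$. Then some $x$ in the convex hull of $A_+$ has $f(x)\ge t$, although all but at most $8(\Delta/w)^2\Lambda$ of its coordinates in $S^c$ lie in negative slabs.*

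**Remarks.** First, the number $n$ of complex features appears in none of the bounds, while the data margin $\sqrt{\gamma_S^2+n\gamma^2}$ grows without limit. Second, part (a) depends on the gap and not on the slab width, even when the slabs are much wider than the gaps. Third, $\Lambda$ acts as a bound on the number of complex features that the network can use.

### 4.2 The lower bound is attained

**Theorem 2.** *Let $T$ be a nonempty set of slab blocks, where block $i$ has $k_i$ slabs and margin $\gamma_i$. For every $L$, some $(m,L)$-network with*
$$m=\sum_{i\in T}\lceil k_i^{1/L}\rceil$$
*depends only on $x_T$ and has margin at least $(\sum_{i\in T}\gamma_i^2)^{1/2}$. Any number of linear blocks can be added to $T$ at a total cost of two more neurons per layer.*

**Corollary 1.** *On `MS-k`, let $\gamma\le r\le\gamma\sqrt d$. The least width $m^*$ at which a network with $L$ hidden layers has margin at least $r$ satisfies*
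$$\frac{1}{800L^{3/2}}\cdot\frac{k^{1/L}r^2}{\gamma^2}\ \le\ m^*\ \le\ 4\cdot\frac{k^{1/L}r^2}{\gamma^2}.$$

Passing from one fixed depth to another changes the exponent of $k$. The exponent of $r$ stays at two.

## 5 Simplicity Bias is Near-Optimal at a Given Size

When features differ in complexity, the number of pieces tells us which ones are worth their cost.

**Corollary 2.** *Consider $d$ conditionally independent slab blocks with common $\gamma$ and $w$, and with $k_1\le\dots\le k_d$ slabs. Let $m\ge2k_1^{1/L}$, and put*
$$s^*=\max\{s\le d:\ s\,k_s^{1/L}\le m\}.$$
*Every $(m,L)$-network has squared margin at most $1601\,L^{3/2}\gamma^2s^*$. Some $(m,L)$-network has squared margin at least $\gamma^2s^*/3$ and depends only on the $\max\{1,\lfloor s^*/2\rfloor\}$ simplest features.*

If there is a large gap in complexity, ignoring the complex features is almost exactly optimal. Let $S$ consist of $s$ blocks with $k_0$ slabs and margin $\gamma$, and suppose that
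$$s\lceil k_0^{1/L}\rceil\ \le\ m\ \le\ \frac{\eta\,s\,k^{1/L}}{800L^{3/2}}.$$
By Theorem 2, a network that is invariant to all of $S^c$ has margin $\gamma\sqrt s$. By Theorem 1(a), no network of the same size exceeds $\gamma\sqrt{(1+\eta)s}$. Throughout this range of widths, removing extreme SB can improve the margin by a factor of at most $\sqrt{1+\eta}$.

Ensembles face the same limit. Averaging the logits of $E$ networks gives one network of width $Em$, to which Theorem 1 applies. The next result covers voting.

**Corollary 3.** *In the setting of Theorem 1, let $h$ be any function of the labels predicted by $E$ networks, each an $(m,L)$-network. Then*
$$\operatorname{mar}(h)^2\le\gamma_S^2+8\gamma^2E(\Lambda+1).$$

## 6 Conclusion and Discussion

On evenly spaced slab data, the best squared margin of a fixed-depth ReLU network is proportional to the number of features it could compute separately. This gives a ceiling for any method that aims to remove SB on this testbed at a given network size. It also gives the piece count of [1] a meaning that does not depend on the optimizer.

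**Can the law be sharpened?** We do not know whether the factor $L^{3/2}$ can be removed for networks without skip connections. Our proof uses even spacing, and irregular slabs remain open. Above the width in Corollary 1, robust networks exist, and our results do not say whether training finds them.

---

## Appendix A. Proof of Theorem 1

**Proof sketch.** Choose a random negative slab center in each coordinate, and step to a neighboring positive slab with a random sign. The resulting point lies in a convex linear region of the network.

If the region reveals little about the signs, the average of the points that land in it is close to the negative center. Convexity then gives a positively classified point near a negative example.

The main task is to bound what the region reveals. We expose the center one scale at a time, with one scale for each layer. Earlier layers may carry information about the next scale, which helps the next layer place its hyperplanes. However, exposing that scale removes exactly the same amount of entropy from the earlier layers, so the two terms cancel.

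**Notation.** Entropy $H$ and mutual information $I$ use natural logarithms. A *fiber* of a map is the preimage of one value.

Let $\pi_l(x)\in\{0,1\}^m$ record which preactivations of layer $l$ are positive. Write $\pi_{\le l}=(\pi_1,\dots,\pi_l)$, $\pi_{<l}=\pi_{\le l-1}$ and $\pi=\pi_{\le L}$. On a fiber of $\pi_{<l}$, the preactivations of layer $l$ agree with affine functions. By induction, every fiber of $\pi_{\le l}$ is convex. The function $f$ is affine on each fiber of $\pi$, so the fibers of $(\pi,h)$ are convex too.

Rescale the input so that $2\Delta=1$. If block $i$ has $2q_i+1$ slabs, its negative slabs have centers $\frac12,\frac32,\dots,q_i-\frac12$. Let $c\in\mathbb R^n$ be uniform on the product of these sets of centers. Let $\xi$ be uniform on $\{\pm1\}^n$ and independent of $c$. For $\alpha\in(0,\frac12]$, put
$$X=c+\alpha\xi.$$

The theorem follows from two lemmas, proved in A.1 and A.3.

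**Lemma 1.** *For every $(m,L)$-network on $\mathbb R^n$, we have $H(\pi(X)\mid c)\le\Lambda$.*

**Lemma 2.** *Let $\Pi$ be a map on $\mathbb R^n$ with finitely many values and convex fibers. Put $\mu=\mathbb E[\xi\mid\Pi(X),c]$. Then*
$$\mathbb E\|\mu\|^2\le2H(\Pi(X)\mid c).$$
*Moreover, the whole segment from $X$ to $c+\alpha\mu$ lies in the fiber containing $X$.*

**Proof of Theorem 1(a).** Let $r=\operatorname{mar}(h)$. We may assume $r>\gamma_S$. Let $o$ be the midpoint of a closest pair of points from the two class supports of $x_S$. Fixing $x_S=o$ gives an $(m,L)$-network on $\mathbb R^n$, with classifier $h_o$. If $z$ belongs to the class-$y$ support of $x_{S^c}$, then
$$h_o(z')\ne y\quad\Longrightarrow\quad\gamma_S^2+\|z'-z\|^2\ge r^2.\tag{1}$$

Take $\alpha=w/2+2\gamma\le\frac12$, and put $Y=c+(w/2)\xi$. Every coordinate of $X$ is an endpoint of a positive slab. Every coordinate of $Y$ is an endpoint of a negative slab.

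By (1), $h_o(X)=+1$ always. Hence for $\Pi=(\pi,h_o)$, Lemma 1 gives
$$H(\Pi(X)\mid c)=H(\pi(X)\mid c)\le\Lambda.$$

Put $\theta=2\gamma/\alpha\in(0,1]$. By Lemma 2, the point
$$(1-\theta)X+\theta(c+\alpha\mu)=c+(\alpha-2\gamma)\xi+2\gamma\mu=Y+2\gamma\mu$$
is classified as positive. Applying (1) at $Y$ gives $r^2\le\gamma_S^2+4\gamma^2\|\mu\|^2$. Take expectations and use $\mathbb E\|\mu\|^2\le2\Lambda$. ∎

**Proof of Theorem 1(b).** We may assume $D_S<\infty$. Let $(u^+,u^-)$ be an optimal coupling of the two class distributions of $x_S$. Let $U$ be uniform on $[-w/2,w/2]^n$. Take this pair, $U$, $c$ and $\xi$ to be independent, and set $\alpha=\Delta$. Since the blocks are balanced,
$$x^+=(u^+,\,c+\Delta\xi+U),\qquad x^-=(u^-,\,c+U)$$
have the positive and negative class distributions.

Condition on $(u^+,u^-,U)$. Apply both lemmas to the network $z\mapsto f(u^+,z+U)$, with $\Pi$ consisting of its activation pattern and its label. The label adds at most $\log2<1$ to the entropy. Thus the point $x'=(u^+,\,c+\Delta\mu+U)$ satisfies $h(x')=h(x^+)$. After averaging over the conditioning,
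$$\mathbb E\|x'-x^-\|^2\le D_S^2+2\Delta^2(\Lambda+1).$$

If $\|x'-x^-\|\le r$, at most one of $x^+$ and $x^-$ is classified correctly and robustly at radius $r$. Therefore
$$\operatorname{acc}_r(h)\le\tfrac12+\tfrac12\Pr(\|x'-x^-\|>r).$$
Markov's inequality finishes the proof. ∎

**Proof of Theorem 1(c).** Fix $x_S$ at a point of its positive support. Take $\alpha=\Delta$ and $\Pi=\pi$. By the two lemmas, some outcome has $\|\mu\|^2\le2\Lambda$.

For this outcome, $c+\Delta\mu$ is an average of positive points in one fiber of $\pi$. Since $f$ is affine on that fiber, its value at the average is at least $t$. Coordinate $i$ of the average lies in a negative slab whenever $\Delta|\mu_i|\le w/2$. This condition fails for at most $4(\Delta/w)^2\|\mu\|^2\le8(\Delta/w)^2\Lambda$ coordinates. ∎

### A.1 Induction over layers and scales

The induction needs the following estimate for a single layer. It is proved in A.2.

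**Lemma 3.** *Let $B\subset\mathbb R^n$ be an axis-parallel box with all sides at least $b$. Tile it by finitely many axis-parallel boxes with all sides at most $2$. Let $v$ be the center of a tile chosen with probability proportional to its volume.*

*Fix a finite set $\mathcal X\subset\mathbb R^n$ and affine functions $g_1,\dots,g_m$. For each pattern $\sigma=(\mathbf 1\{g_j(x)>0\})_{j\le m}$ attained on $\mathcal X$, let $C_\sigma$ be the convex hull of the points of $\mathcal X$ that attain it. Then for $0<a\le1$,*
$$\mathbb E\sum_\sigma e^{-a\operatorname{dist}(v,C_\sigma)^2}\le\exp\Big(\frac{7m}{b\sqrt a}\Big).$$

**Proof of Lemma 1.** Put $q=(k-1)/2$, $b=\lfloor q^{1/L}\rfloor$ and $\lambda_l=b^{L-l}$. Then $q_i\ge b^L$ for every $i$.

*Nested boxes.* Cut each interval $[0,q_i]$ at integers into intervals with lengths in $[\lambda_0,2\lambda_0]$. For $l=1,\dots,L$, cut each current interval at integers into $b$ parts that are as equal as possible. The new lengths lie in $[\lambda_l,2\lambda_l]$.

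Taking products gives nested partitions into boxes. Let $B_l$ be the box at level $l$ that contains $c$, and let $c_l$ be its center. These boxes have three properties.

- The point $c$ determines $B_l$, and $B_l$ determines $B_{l-1}$.
- Given $B_{l-1}$, the box $B_l$ is chosen with probability proportional to its volume.
- Given $B_l$, the vector $X$ has independent coordinates, lies in $B_l$, and has mean $c_l$.

*Chain rule.* From now on all patterns are evaluated at $X$. Define
$$H_l=H(\pi_{\le l}\mid B_l),\qquad H_0=0,\qquad I_l=I(\pi_{<l};B_l\mid B_{l-1}).$$
Since $H(\pi_{<l}\mid B_l)=H_{l-1}-I_l$, we have
$$H_l=H_{l-1}-I_l+H(\pi_l\mid\pi_{<l},B_l).\tag{2}$$

*Encoding the next layer.* For each attained value $(\tau,\sigma)$ of $(\pi_{<l},\pi_l)$, let $C_{\tau,\sigma}$ be the convex hull of the possible values of $X$ that attain it. Set $a=1/(4L)$ and
$$Z_\tau(v)=\sum_\sigma\exp\big(-a\operatorname{dist}(v,C_{\tau,\sigma})^2/\lambda_l^2\big).$$
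At $v=c_l$, the summands divided by $Z_\tau(c_l)$ form a probability distribution on $\sigma$. Entropy is at most cross-entropy, so
$$H(\pi_l\mid\pi_{<l},B_l)\le\frac a{\lambda_l^2}\,\mathbb E\operatorname{dist}(c_l,C_{\pi_{\le l}})^2+\mathbb E\log Z_{\pi_{<l}}(c_l).\tag{3}$$

*The first term of (3).* The point $\mathbb E[X\mid\pi_{\le l},B_l]$ lies in $C_{\pi_{\le l}}$. Apply Lemma 4 of A.3 conditionally on $B_l$, with interval length $2\lambda_l$. This gives
$$\mathbb E\operatorname{dist}(c_l,C_{\pi_{\le l}})^2\le\mathbb E\big\|\mathbb E[X\mid\pi_{\le l},B_l]-c_l\big\|^2\le2\lambda_l^2H_l.\tag{4}$$

*The second term of (3).* Fix a value $\tau$. On its fiber, the preactivations of layer $l$ are $m$ fixed affine functions. After division by $\lambda_l$, the box $B_{l-1}$ has sides at least $b$, and its tiles have sides at most $2$. Apply Lemma 3, with $\mathcal X$ the rescaled set of possible values of $X$ in this fiber. For every fixed $\tau$ we obtain
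$$\mathbb E[Z_\tau(c_l)\mid B_{l-1}]\le\exp\Big(\frac{7m}{b\sqrt a}\Big).$$
Here we do not condition on $\pi_{<l}=\tau$. To account for the dependence between $\pi_{<l}$ and $B_l$, apply Lemma 5 of A.3 conditionally on $B_{l-1}$:
$$\mathbb E\log Z_{\pi_{<l}}(c_l)\le I_l+\frac{7m}{b\sqrt a}.\tag{5}$$

*The recursion.* Substitute (3), (4) and (5) into (2). The two occurrences of $I_l$ cancel, leaving
$$\Big(1-\frac1{2L}\Big)H_l\le H_{l-1}+\frac{14m\sqrt L}{b}.$$
Since $(1-\frac1{2L})^L\ge\frac12$, iterating gives $H_L\le28L^{3/2}m/b$.

Finally, $q\ge k/3$. For $L=1$ this gives $b\ge k/3$. For $L\ge2$ it gives $b\ge q^{1/L}/2\ge k^{1/L}/(2\sqrt3)$. In both cases $b\ge k^{1/L}/3.5$. Since $c$ determines $B_L$,
$$H(\pi(X)\mid c)\le H_L\le98L^{3/2}mk^{-1/L}\le\Lambda.\qquad∎$$

### A.2 Counting the cells near a random tile

We use the following theorem.

**Fact 1 (Ball [15]).** *Every section of $[-\frac12,\frac12]^n$ by a linear subspace of codimension $t$ has volume at most $2^{t/2}$.*

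By the Brunn–Minkowski inequality, parallel sections are no larger. So if $W$ is uniform on this cube and $Q$ has $t$ orthonormal rows, then $QW$ has density at most $2^{t/2}$. See [16] for this use of cube sections in small-ball estimates.

**Proof of Lemma 3.**

*General position.* Subtract a small positive constant from every $g_j$, so that none vanishes on $\mathcal X$ and all patterns on $\mathcal X$ are unchanged. Then perturb the coefficients slightly, again preserving the patterns. We may thus assume that any $t\le n$ of the gradients are linearly independent, and that no $n+1$ of the hyperplanes meet.

For $T\subseteq[m]$ with $|T|\le n$, let
$$F_T=\{x:g_j(x)=0\text{ for all }j\in T\}.$$
This flat has codimension $|T|$, and $F_\emptyset=\mathbb R^n$.

*From cells to flats.* We use the standard device of assigning each cell to its nearest face. The set $C_\sigma$ lies in the closed polyhedron $K_\sigma$ defined by $g_j\ge0$ when $\sigma_j=1$, and $g_j\le0$ otherwise. Let $p$ be the point of $K_\sigma$ nearest to $v$, and let $T=\{j:g_j(p)=0\}$.

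Small moves from $p$ within $F_T$ stay in $K_\sigma$. Hence $p$ is the orthogonal projection of $v$ onto $F_T$. For fixed $v$, the set $T$ therefore determines $p$, and $p$ determines $\sigma_j$ for all $j\notin T$. At most $2^{|T|}$ patterns yield the same $T$, so
$$\sum_\sigma e^{-a\operatorname{dist}(v,C_\sigma)^2}\le\sum_{|T|\le n}2^{|T|}e^{-a\operatorname{dist}(v,F_T)^2}.\tag{6}$$

*One flat.* Fix $T$ with $|T|=t\ge1$. Write $F_T=\{x:Px=u\}$, where $P$ has $t$ orthonormal rows. Then $\operatorname{dist}(x,F_T)=\|Px-u\|$.

Let $V$ be uniform on $B$, and realize $v$ as the center of its tile. Given $v$, the vector $V$ has mean $v$ and covariance at most $\frac13$ times the identity. Thus
$$\mathbb E[\|PV-u\|^2\mid v]\le\|Pv-u\|^2+t/3.$$
Jensen's inequality gives
$$\mathbb E\,e^{-a\|Pv-u\|^2}\le e^{at/3}\,\mathbb E\,e^{-a\|PV-u\|^2}.$$

Up to translation, $V=DW$, where $W$ is uniform on the unit cube and $D$ is diagonal with entries at least $b$. Write $PD=MQ$ with $M=(PD^2P^\top)^{1/2}$. Then $Q$ has orthonormal rows and $\det M\ge b^t$. By Fact 1, the density of $PV$ is at most $(\sqrt2/b)^t$. Therefore
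$$2^t\,\mathbb E\,e^{-a\operatorname{dist}(v,F_T)^2}\le2^te^{t/3}\Big(\frac{\sqrt2}b\Big)^t\Big(\frac\pi a\Big)^{t/2}\le\Big(\frac7{b\sqrt a}\Big)^t.$$
Here $\pi$ is the usual constant, and $2e^{1/3}\sqrt{2\pi}<7$.

Summing over $T$ bounds the expectation of (6) by $(1+7/(b\sqrt a))^m\le\exp(7m/(b\sqrt a))$. ∎

### A.3 Auxiliary lemmas

The next two lemmas are standard. The first is a form of the level-1 inequality [17]. The second is the Donsker–Varadhan inequality, used as in adaptive data analysis [18].

**Lemma 4.** *Let $V$ have independent coordinates, each confined to an interval of length $\rho$. Let $G$ be a function of $V$ with finitely many values. Then*
$$\mathbb E\big\|\mathbb E[V\mid G]-\mathbb EV\big\|^2\le\frac{\rho^2}2H(G).$$

**Proof.** Let a value $g$ have probability $p>0$, and put $z=\mathbb E[V\mid G=g]-\mathbb EV$. For every vector $\theta$, Jensen's inequality and Hoeffding's lemma give
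$$p\,e^{\langle\theta,z\rangle}\le\mathbb E\,e^{\langle\theta,V-\mathbb EV\rangle}\le e^{\rho^2\|\theta\|^2/8}.$$
Taking $\theta=4z/\rho^2$ gives $\|z\|^2\le\frac{\rho^2}2\log\frac1p$. Average over $g$. ∎

**Lemma 5.** *Let $G$ and $J$ take finitely many values, and let $Z$ be a positive function. Then*
$$\mathbb E\log Z(G,J)\le I(G;J)+\log\max_g\mathbb E\,Z(g,J).$$

**Proof.** Write $p$ for the joint and marginal mass functions. By Jensen's inequality,
$$\mathbb E\log Z(G,J)-I(G;J)=\mathbb E\log\frac{Z(G,J)\,p(G)\,p(J)}{p(G,J)}\le\log\sum_{g,j}p(g)p(j)Z(g,j).$$
The last sum is at most $\max_g\mathbb E\,Z(g,J)$. ∎

**Proof of Lemma 2.** Conditionally on $c$, apply Lemma 4 to $\xi$ with $\rho=2$. This gives the bound on $\mathbb E\|\mu\|^2$.

The point $c+\alpha\mu=\mathbb E[X\mid\Pi(X),c]$ is a finite convex combination of points in the fiber of $X$. That fiber is convex, so it contains this point and the segment joining it to $X$. ∎

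## Appendix B. Proofs of Theorem 2 and the Corollaries

**Proof of Theorem 2.** Consider one $k$-slab block, and put $p=\lceil k^{1/L}\rceil$. For $\lambda>0$, define
$$\phi_\lambda(x)=\operatorname{ReLU}(x)+2\sum_{j=1}^{p-1}(-1)^j\operatorname{ReLU}(x-j\lambda).$$
This function uses $p$ ReLUs, is 1-Lipschitz, and vanishes for $x\le0$. On $[0,p\lambda]$ it equals $\operatorname{dist}(x,2\lambda\mathbb Z)$, so it maps that interval into $[0,\lambda]$. If $\lambda$ is a multiple of $\Delta$, this folding preserves the distance to $2\Delta\mathbb Z$.

It follows that
$$\psi=\phi_\Delta\circ\phi_{p\Delta}\circ\dots\circ\phi_{p^{L-1}\Delta}$$
is a 1-Lipschitz $(p,L)$-network. It equals $\operatorname{dist}(x,2\Delta\mathbb Z)$ on $[0,p^L\Delta]\supseteq[0,k\Delta]$, and it vanishes for $x\le0$.

Thus $\psi\le w/2$ on the positive slabs, and $\psi\ge\Delta-w/2$ on the negative slabs. The function $g=\Delta/2-\psi$ therefore satisfies $yg\ge\gamma$ on class $y$.

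Build such a function $g_i$ for every slab block in $T$, and take $g_i(x_i)=x_i$ for linear blocks. Put
$$f(x)=\sum_{i\in T}\gamma_ig_i(x_i).$$
The slab networks run in parallel. The sum $z$ of all linear terms passes through each layer as $\operatorname{ReLU}(z)-\operatorname{ReLU}(-z)$, using two neurons.

Let $\Gamma^2=\sum_{i\in T}\gamma_i^2$. For $x\in A_y$ and $\|\delta\|<\Gamma$,
$$yf(x+\delta)\ge\Gamma^2-\sum_{i\in T}\gamma_i|\delta_i|\ge\Gamma(\Gamma-\|\delta\|)>0.\qquad∎$$

**Proof of Corollary 1.** The lower bound is Theorem 1(a) with $S=\emptyset$. For the upper bound, apply Theorem 2 to $\lceil r^2/\gamma^2\rceil\le d$ blocks. Each of the two ceilings costs a factor of at most two. ∎

**Proof of Corollary 2.** If $s^*=d$, the class supports are at distance $2\gamma\sqrt d$. So every classifier has squared margin at most $\gamma^2s^*$.

Otherwise, let $S$ consist of the first $s^*$ blocks, and put $k=k_{s^*+1}$. By maximality, $mk^{-1/L}<s^*+1\le2s^*$. Theorem 1(a) bounds the squared margin by
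$$\gamma^2s^*+1600L^{3/2}\gamma^2s^*\le1601L^{3/2}\gamma^2s^*.$$

For the construction, use the first $s=\max\{1,\lfloor s^*/2\rfloor\}\ge s^*/3$ blocks. Theorem 2 needs width at most $2sk_s^{1/L}$. If $s^*\ge2$, this is at most $s^*k_{s^*}^{1/L}\le m$. If $s^*=1$, it is at most $m$ by assumption. ∎

**Proof of Corollary 3.** Place the hidden layers of the $E$ networks side by side, giving width $Em$. Let $\Pi$ consist of the joint activation pattern and the $E$ predicted labels. Its fibers are convex, and $h$ is constant on each of them.

After fixing $x_S=o$, Lemma 1 gives
$$H(\Pi(X)\mid c)\le E\Lambda+E\log2\le E(\Lambda+1).$$
The proof of Theorem 1(a) now applies with this $\Pi$, and with $E(\Lambda+1)$ in place of $\Lambda$. ∎
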